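\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\toP}{\to_{\mathrm{p}}}
\newcommand{\toD}{\to_{\mathrm{d}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{A necessary and sufficient condition for the central limit theorem for sequential MCMC methods}
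\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Sequential Markov chain Monte Carlo (MCMC) methods approximate a sequence of distributions by running, at each time step, one Markov chain whose kernel depends on the previous particles. The central limit theorem of \citet{FDJ} requires these kernels to be uniformly ergodic and Lipschitz in the empirical measure. We consider kernels which use the previous particles only by sampling from them, satisfy a local minorisation condition and have ergodic infinite-particle limits. We prove that the central limit theorem holds for all bounded test functions if and only if the limiting kernels have summable $\beta$-mixing coefficients. No mixing rate is assumed for the kernels that are actually run. For independent Metropolis--Hastings kernels, the condition is that the importance weights have a finite second moment. The theorem also covers, in every dimension, the linear Gaussian example with random-walk kernels left open by \citet{FDJ}. In that example geometric ergodicity fails, and so does their $\mathbb{L}_r$-inequality for large $r$.
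\end{abstract}

\section{Introduction}

Particle filters (PFs) approximate a sequence of probability measures, together with their normalising constants, by generating $N$ conditionally independent particles per time step. Sequential Markov chain Monte Carlo (MCMC) methods, which go back to \citet{Berzuini}, take the $N$ particles of each step to be the successive states of one Markov chain. This gives access to efficient distribution flows in models for which exact sampling is impractical \citep[see, e.g.,][]{Septier}. Following \citet{FDJ}, we call these algorithms MCMC-PFs.

\citet{FDJ} proved an $\mathbb{L}_r$-inequality, a strong law of large numbers and a central limit theorem (CLT) for MCMC-PFs. Their CLT requires uniform ergodicity, with constants that do not depend on the previous particles, and a Lipschitz condition. They note that their linear Gaussian example violates these assumptions and conjecture that weaker ones suffice. \citet{Caprio} later obtained limit theorems for approximate targets which have densities with respect to a fixed reference measure, under ergodicity bounds that are uniform along the approximating sequence. CLTs for the related interacting MCMC methods have been proved under uniform or geometric ergodicity \citep{Atchade,Bercu,Fort}. Waste-free sequential Monte Carlo also uses whole chains as particles, but in the analyses of \citet{Dau} and \citet{LeFay} the kernels do not depend on the previous particles.

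The present work identifies the exact mixing condition for the CLT. Call a kernel \emph{ideal} if the empirical measure of the previous particles is replaced in it by its limit. Under the assumptions of Subsection~\ref{sec:ass}, none of which involves a rate, we show that the CLT holds for all bounded test functions up to time $n$ if and only if the first $n$ ideal kernels have summable $\beta$-mixing coefficients. This property, known as ergodicity of degree two, is the classical condition for a single Markov chain \citep{Ibragimov,Cogburn,Nummelin,Chen}. Thus nothing is lost when each chain is driven by the output of the previous one, however many time steps are taken. Neither reversibility nor a drift condition is needed. As applications, we characterise the CLT for independent Metropolis--Hastings (MH) kernels on general state spaces, and we prove it in the linear Gaussian example.

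The main difficulty is that the chain which is actually run lives on $N$ sampled ancestors and uses them repeatedly. Its invariant distribution is typically singular with respect to the ideal one, so the two kernels are not close in total variation. We instead show that $\delta\sqrt N$ randomly chosen particles are within $O(\delta^2)$ of an independent sample from the limiting distribution. If the next chain mixed slowly, one could build a statistical test that tells these two samples apart. Hence it mixes quickly, and this yields the same total variation bound one time step later.

\section{MCMC-PFs}

\subsection{Notation}

All state spaces are standard Borel. We write $\calB(H)$ for the bounded measurable real functions on $H$, with $\osc(f):=\sup f-\inf f$, and $\calP(H)$ for the probability measures on $H$, with $\|\mu-\nu\|:=\sup_A|\mu(A)-\nu(A)|$. Convergence in probability and in distribution as $N\to\infty$ are denoted by $\toP$ and $\toD$.

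The \emph{$\beta$-mixing coefficients} of a Markov kernel $P$ with invariant distribution $\pi$ are
\[
\beta(t):=\int\pi(\diff x)\,\|P^t(x,\cdot)-\pi\|,\qquad t\ge0 .
\]
They are non-increasing. We say that $P$ is \emph{ergodic of degree two} if $\sum_t\beta(t)<\infty$. Two standard facts will be used. First,
\begin{equation}\label{eq:cov}
|\cov_\pi[f,P^tf]|\le\osc(f)^2\beta(t).
\end{equation}
Second, let $I_1,\dots,I_r$ be intervals of integers with gaps $g_j:=\min I_{j+1}-\max I_j\ge0$, and let $X_{I_j}$ be the corresponding pieces of the stationary chain. Then
\begin{equation}\label{eq:dec}
\Bigl\|\mathrm{Law}(X_{I_1},\dots,X_{I_r})-\bigotimes_{j=1}^r\mathrm{Law}(X_{I_j})\Bigr\|\le\sum_{j<r}\beta(g_j),
\end{equation}
as one sees by replacing the transition across each gap by an independent draw from $\pi$, one gap at a time \citep{VR}.

\subsection{Path-space Feynman--Kac model}

Let $\bE_n:=E^n$. We are given Markov kernels $M_n$ from $\bE_{n-1}$ to $E$ and measurable potentials $G_n\colon\bE_n\to(0,1]$. To treat all time steps alike, we take $\bE_0$ to be a single point, $\eta_0=\eta_0^N$ to be the unit mass on it and $G_0:=1$. Put
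\[
Q_n(f)(a):=G_{n-1}(a)\int M_n(a,\diff x)f(a,x),\qquad
\Phi_n^\mu:=\frac{\mu Q_n}{\mu(G_{n-1})},\quad \mu\in\calP(\bE_{n-1}).
\]
The distributions of interest are $\eta_n:=\Phi_n^{\eta_{n-1}}$. With $Q_{p,n}:=Q_{p+1}\cdots Q_n$ and $Q_{n,n}:=\mathrm{Id}$, we also define
\[
\gamma_n:=\eta_1Q_{1,n}=\eta_n\prod_{p<n}\eta_p(G_p),\qquad
\bar Q_{p,n}:=\frac{Q_{p,n}}{\eta_pQ_{p,n}(\one)} .
\]
The normalising constant at time $n$ is $\gamma_n(\one)$.

\subsection{Generic MCMC-PF algorithm}

For each $\mu\in\calP(\bE_{n-1})$, let $\kappa_n^\mu\in\calP(\bE_n)$ and let $K_n^\mu$ be a $\Phi_n^\mu$-invariant Markov kernel on $\bE_n$, with mixing coefficients $\beta_n^\mu(t)$. For any object indexed by $\mu$, the superscript $N$ stands for $\mu=\eta_{n-1}^N$ and is never a power. We omit the superscript when $\mu=\eta_{n-1}$. In particular, $K_n$ is the \emph{ideal kernel}, which leaves $\eta_n$ invariant and has mixing coefficients $\beta_n(t)$.

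\begin{algorithm}[generic MCMC-PF]
At each time $n\ge1$,
\begin{enumerate}
\item generate a Markov chain $\xi_n^1,\dots,\xi_n^N$ with initial distribution $\kappa_n^N$ and kernel $K_n^N$,
\item put $\eta_n^N:=\frac1N\sum_{i=1}^N\delta_{\xi_n^i}$ and $\gamma_n^N:=\eta_n^N\prod_{p<n}\eta_p^N(G_p)$.
\end{enumerate}
\end{algorithm}

Both of the following examples are taken from \citet{FDJ}. They involve a measurable function $F_{n-1}\colon\bE_{n-1}\to(0,1]$, and we write $\mu^F(\diff a):=\mu(\diff a)F_{n-1}(a)/\mu(F_{n-1})$.

\begin{example}[independent MH]\label{ex:imh}
Let $R_n$ be a Markov kernel with $M_n(a,\cdot)\ll R_n(a,\cdot)$ and put
\[
\Pi_n^\mu:=\mu^F\otimes R_n,\qquad
w_n(a,x):=\frac{G_{n-1}(a)}{F_{n-1}(a)}\,\frac{\diff M_n(a,\cdot)}{\diff R_n(a,\cdot)}(x).
\]
From $v\in\bE_n$, the kernel $K_n^\mu$ proposes $v'\sim\Pi_n^\mu$ and accepts with probability $1\wedge w_n(v')/w_n(v)$, read as $1$ if $w_n(v)=0$.
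\end{example}

\begin{example}[linear Gaussian model]\label{ex:gauss}
Let $E=\mathbb{R}^d$ and let $\phi$ be the standard normal density on $\mathbb{R}^d$. The latent process has initial density $\phi$ and transition density $\phi(x_n-x_{n-1}/2)$, and the observation $y_n$ has likelihood $\phi(x_n-y_n)$. Let $\pi_n$ be the law of the latent path up to time $n$ given $y_{1:n}$. For $a=x_{1:n-1}$ put $u(a):=x_{n-1}/2$, with $u:=0$ if $n=1$. There are two flows.
\begin{itemize}
\item \emph{Bootstrap flow} ($\chi:=0$). Here $M_n(a,\diff x)=\phi(x-u(a))\,\diff x$ and $G_n(x_{1:n})=F_n(x_{1:n})=\phi(x_n-y_n)$.
\item \emph{Fully-adapted flow} ($\chi:=1$). Here $M_n(a,\diff x)\propto\phi(x-u(a))\phi(x-y_n)\,\diff x$, the normalising constant is $G_{n-1}(a)$ for $n>1$, and $F_n\equiv1$.
\end{itemize}
In both cases $\eta_{n-1}^F=\pi_{n-1}$ and $\Phi_n^\mu(\diff a\,\diff x)\propto w_n(a,x)\mu^F(\diff a)\,\diff x$, where
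\[
w_n(a,x):=\phi(x-u(a))\,\phi(x-y_n)^\chi .
\]
From $(a,x)$, the kernel $K_n^\mu$ proposes $a'\sim\mu^F$ and $x'\sim\mathrm N(x,d^{-1}I)$ independently. It accepts with probability $1\wedge w_n(a',x')/w_n(a,x)$.
\end{example}

\section{Main Results}

In this section, we state a propagation-of-chaos estimate (Proposition~\ref{prop:chaos}) and the characterisation of the CLT (Proposition~\ref{prop:clt}). The proofs are given in Appendix~\ref{app:proofs} and rest on the construction in Appendix~\ref{app:test}.

\subsection{Assumptions}\label{sec:ass}

A \emph{procedure} at time $n$ receives an input $x$ (possibly none), a uniform random variable $U$ and a sequence of \emph{draws} $Y_1,Y_2,\ldots\in\bE_{n-1}$. It reads $D\ge0$ draws and returns an output. Formally, for every $k$, the indicator of $\{D=k\}$ and the output on this event are fixed measurable functions of $(x,U,Y_{1:k})$. The procedure is \emph{run with $\mu$} if the draws are independent of each other and of $U$, with law $\mu$. We then write $\Prob^\mu$ and $\E^\mu$. We require that $D<\infty$, $\Prob^\mu$-almost surely, for every $\mu$ and every input. Since the unread draws are again independent with law $\mu$, procedures can be run one after another.

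A \emph{neighbourhood} of $\eta_{n-1}$ is a set of the form $\{\mu:|[\mu-\eta_{n-1}](g_j)|<1,\ 1\le j\le J\}$ with $g_1,\dots,g_J\in\calB(\bE_{n-1})$. We assume the following for every $n\ge1$.

\begin{description}
\item[(A1)] There are two procedures whose outputs, when they are run with any $\mu$, have the laws $\kappa_n^\mu$ and, on input $x$, $K_n^\mu(x,\cdot)$. For the second one, $\E^{\eta_{n-1}}[D^2]$ is bounded in $x$.
\item[(A2)] There are $m\in\mathbb N$, $\varepsilon>0$, a set $C$ with $\eta_n(C)>0$, a neighbourhood $\calU$ of $\eta_{n-1}$ and $\nu^\mu\in\calP(\bE_n)$ such that
\[
(K_n^\mu)^m(x,\cdot)\ge\varepsilon\nu^\mu\qquad\text{for all }x\in C,\ \mu\in\calU .
\]
\item[(A3)] As $t\to\infty$, $\beta_n(t)\to0$ and $\|\kappa_nK_n^t-\eta_n\|\to0$.
\end{description}

Assumption A1 says that the previous particles are needed only as a pool from which to sample. The procedures need not be the ones used in an implementation. For instance, $\mu^F$ and $\Phi_n^\mu$ can be sampled by rejection with a geometric number of draws. Hence A1 holds for standard PFs and for the kernels of both examples. It also holds for any move of the last coordinate which does not involve $\mu$, such as a Langevin or Hamiltonian move, and it is preserved under finite mixtures and compositions. It allows initialisation at stationarity, or by a fixed number of burn-in steps started from $\mu\otimes M_n'$ for a Markov kernel $M_n'$. Kernels which require the exact value of an integral $\mu(g)$ are in general not covered.

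Assumption A2 concerns a single set of positive measure, which may be arbitrarily small. Assumption A3 is ergodicity of the ideal chain. Its second part follows from its first whenever $\kappa_n\ll\eta_n$.

For comparison, the assumptions of \citet{FDJ} give A2 with $C=\bE_n$ and $\calU=\calP(\bE_{n-1})$. In place of A1, they require that
\begin{equation}\label{eq:lip}
\sup_x|[K_n^\mu-K_n^{\mu'}](f)(x)|\le\int|[\mu-\mu'](g)|\,\Gamma_n^\mu(f,\diff g)
\end{equation}
for measures $\Gamma_n^\mu(f,\cdot)$ on $\calB(\bE_{n-1})$ which integrate the supremum norm.

\subsection{Propagation of chaos}

The distance between $L$ particles chosen uniformly with replacement and an independent sample from $\eta_n$ is
\[
\Delta_n^N(L):=\bigl\|\E[(\eta_n^N)^{\otimes L}]-\eta_n^{\otimes L}\bigr\| .
\]
It is non-decreasing in $L$. Estimates of this kind for standard PFs can be found in \citet[Chapter~8]{DM}.

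\begin{proposition}[propagation of chaos]\label{prop:chaos}
Let Assumptions A1--A3 hold and let $n\ge1$.
\begin{enumerate}
\item For every $L$, $\Delta_n^N(L)\to0$. In particular, $\eta_n^N(f)\toP\eta_n(f)$ and $\gamma_n^N(f)\toP\gamma_n(f)$ for all $f\in\calB(\bE_n)$.
\item If $K_1,\dots,K_n$ are ergodic of degree two, then there is $c_n<\infty$ such that
\begin{equation}\label{eq:chaos}
\limsup_{N\to\infty}\Delta_n^N(\lceil\delta\sqrt N\rceil)\le c_n\delta^2\qquad\text{for all }\delta>0,
\end{equation}
and the random kernels satisfy
\begin{equation}\label{eq:mix}
\lim_{T\to\infty}\limsup_{N\to\infty}\E\Bigl[1\wedge\sum_{T\le t\le\sqrt N}\beta_n^N(t)\Bigr]=0 .
\end{equation}
\end{enumerate}
\end{proposition}

If $\eta_n$ has no atoms, the order $\delta^2$ in \eqref{eq:chaos} is optimal, because some index is chosen twice with limiting probability $1-e^{-\delta^2/2}$.

\subsection{Central limit theorem}

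For bounded functions $g$ on $\bE_p$ and $f$ on $\bE_n$, define
\begin{equation}\label{eq:var}
\sigma_p^2(g):=\var_{\eta_p}[g]+2\sum_{t\ge1}\cov_{\eta_p}[g,K_p^tg],\qquad
\Sigma_n(f):=\sum_{p=1}^n\sigma_p^2(\bar Q_{p,n}f).
\end{equation}

\begin{proposition}[central limit theorem]\label{prop:clt}
Under Assumptions A1--A3, the following are equivalent for every $n\ge1$.
\begin{itemize}
\item[(a)] The ideal kernels $K_1,\dots,K_n$ are ergodic of degree two.
\item[(b)] For all $p\le n$ and $f\in\calB(\bE_p)$, the series defining $\Sigma_p(f)$ converge absolutely and
\begin{align*}
\frac{\sqrt N}{\gamma_p(\one)}[\gamma_p^N-\gamma_p](f)&\toD\mathrm N\bigl(0,\Sigma_p(f)\bigr),\\
\sqrt N[\eta_p^N-\eta_p](f)&\toD\mathrm N\bigl(0,\Sigma_p(f-\eta_p(f))\bigr).
\end{align*}
\item[(c)] For all $p\le n$ and all measurable $A\subseteq\bE_p$, the sequence $(\sqrt N[\eta_p^N-\eta_p](A))_{N\ge1}$ is tight.
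\end{itemize}
\end{proposition}

Both errors are linear in $f$, so the multivariate CLT follows by the Cram\'er--Wold device. The implication from (a) to (b) remains true if, at any of the time steps, A1--A3 are replaced by the assumptions of \citet{FDJ}; see Remark~\ref{rem:fdj}. In that form it contains their CLT.

By \eqref{eq:cov},
\[
\Sigma_n(f)\le\sum_{p=1}^n\Bigl(1+2\sum_{t\ge1}\beta_p(t)\Bigr)\osc(\bar Q_{p,n}f)^2 .
\]
The oscillations depend only on the model. For stable models, in which $\sum_p\osc(\bar Q_{p,n}[f-\eta_n(f)])^2$ is bounded uniformly in $n$ and over the test functions of interest, a time-uniform bound on the asymptotic variance therefore needs only $\sup_p\sum_t\beta_p(t)<\infty$.

\section{Application to Metropolis--Hastings kernels}

In this section, the initial distributions $\kappa_n^\mu$ may be any that satisfy A1. The proofs are in Appendix~\ref{app:ex}.

\subsection{Independent proposals}

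\begin{proposition}\label{prop:imh}
In Example~\ref{ex:imh}, Assumptions A1--A3 always hold. The kernel $K_n$ is ergodic of degree two if and only if $\Pi_n(w_n^2)<\infty$. Hence the CLT of Proposition~\ref{prop:clt}(b) holds if and only if $\Pi_p(w_p^2)<\infty$ for all $p\le n$.
\end{proposition}

\citet{FDJ} verify their assumptions for this kernel when the weights are bounded and $E$ is finite. For a single independence sampler, the functions with finite asymptotic variance were characterised by \citet{DL}.

\subsection{Random-walk proposals}

\begin{proposition}\label{prop:gauss}
Consider Example~\ref{ex:gauss} with any $d\ge1$ and any observation sequence.
\begin{enumerate}
\item For both flows, Assumptions A1--A3 hold and every $K_n$ is ergodic of degree two. Hence the CLT holds at all times.
\item For both flows and all $n\ge2$, $K_n$ is not geometrically ergodic.
\item For the bootstrap flow with $\kappa_n^\mu=\Phi_n^\mu$ and every sufficiently large $r$, there are $n\le2$ and $f\in\calB(\bE_n)$ such that
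\[
\sup_{N\ge1}\sqrt N\,\E\bigl[|[\eta_n^N-\eta_n](f)|^r\bigr]^{1/r}=\infty .
\]
\end{enumerate}
\end{proposition}

These are the algorithms simulated in \citet[Section~4.3]{FDJ}. Part~1 shows that the CLT and the variance formulae of that work do extend to them. Part~2 shows that a theory based on geometric ergodicity could not give this conclusion. Part~3 shows that the $\mathbb{L}_r$-inequality does not extend.

\section{Conclusion}

We have shown that, under Assumptions A1--A3, an MCMC-PF satisfies a CLT for all bounded test functions exactly when its ideal kernels are ergodic of degree two. The only rate to be checked is therefore that of one deterministic kernel per time step. We have not treated unbounded test functions or almost sure convergence, and we do not know whether Assumption~A2 can be dropped.

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem[Atchad\'e(2010)]{Atchade} Atchad\'e, Y.~F. (2010). A cautionary tale on the efficiency of some adaptive Monte Carlo schemes. \emph{Ann. Appl. Probab.} 20, 841--868.
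\bibitem[Bednorz et~al.(2008)]{BLL} Bednorz, W., {\L}atuszy\'nski, K. and Lata{\l}a, R. (2008). A regeneration proof of the central limit theorem for uniformly ergodic Markov chains. \emph{Electron. Commun. Probab.} 13, 85--98.
\bibitem[Bercu et~al.(2012)]{Bercu} Bercu, B., Del Moral, P. and Doucet, A. (2012). Fluctuations of interacting Markov chain Monte Carlo methods. \emph{Stochastic Process. Appl.} 122, 1304--1331.
\bibitem[Berzuini et~al.(1997)]{Berzuini} Berzuini, C., Best, N.~G., Gilks, W.~R. and Larizza, C. (1997). Dynamic conditional independence models and Markov chain Monte Carlo methods. \emph{J. Amer. Statist. Assoc.} 92, 1403--1412.
\bibitem[Caprio and Johansen(2023)]{Caprio} Caprio, R. and Johansen, A.~M. (2023). A calculus for Markov chain Monte Carlo: studying approximations in algorithms. arXiv:2310.03853.
\bibitem[Chen(1999)]{Chen} Chen, X. (1999). Limit theorems for functionals of ergodic Markov chains with general state space. \emph{Mem. Amer. Math. Soc.} 139, no.~664.
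\bibitem[Cogburn(1972)]{Cogburn} Cogburn, R. (1972). The central limit theorem for Markov processes. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 2, 485--512.
\bibitem[Dau and Chopin(2022)]{Dau} Dau, H.-D. and Chopin, N. (2022). Waste-free sequential Monte Carlo. \emph{J. R. Stat. Soc. B} 84, 114--148.
\bibitem[Del~Moral(2004)]{DM} Del Moral, P. (2004). \emph{Feynman--Kac Formulae}. Springer.
\bibitem[Deligiannidis and Lee(2018)]{DL} Deligiannidis, G. and Lee, A. (2018). Which ergodic averages have finite asymptotic variance? \emph{Ann. Appl. Probab.} 28, 2309--2334.
\bibitem[Diaconis and Stroock(1991)]{DS} Diaconis, P. and Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains. \emph{Ann. Appl. Probab.} 1, 36--61.
\bibitem[Esseen(1968)]{Esseen} Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 9, 290--308.
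\bibitem[Finke et~al.(2020)]{FDJ} Finke, A., Doucet, A. and Johansen, A.~M. (2020). Limit theorems for sequential MCMC methods. \emph{Adv. Appl. Probab.} 52, 377--403. We refer to the version arXiv:1807.01057 of July 2018.
\bibitem[Fort et~al.(2014)]{Fort} Fort, G., Moulines, E., Priouret, P. and Vandekerkhove, P. (2014). A central limit theorem for adaptive and interacting Markov chains. \emph{Bernoulli} 20, 457--485.
\bibitem[Ibragimov(1962)]{Ibragimov} Ibragimov, I.~A. (1962). Some limit theorems for stationary processes. \emph{Theory Probab. Appl.} 7, 349--382.
\bibitem[Le~Fay et~al.(2026)]{LeFay} Le Fay, Y., Chopin, N. and Vihola, M. (2026). On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352.
\bibitem[Meyn and Tweedie(2009)]{MT} Meyn, S.~P. and Tweedie, R.~L. (2009). \emph{Markov Chains and Stochastic Stability}, 2nd edn. Cambridge University Press.
\bibitem[Mykland et~al.(1995)]{MTY} Mykland, P., Tierney, L. and Yu, B. (1995). Regeneration in Markov chain samplers. \emph{J. Amer. Statist. Assoc.} 90, 233--241.
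\bibitem[Nummelin(1984)]{Nummelin} Nummelin, E. (1984). \emph{General Irreducible Markov Chains and Non-Negative Operators}. Cambridge University Press.
\bibitem[Roberts and Tweedie(1996)]{RT} Roberts, G.~O. and Tweedie, R.~L. (1996). Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. \emph{Biometrika} 83, 95--110.
\bibitem[Septier and Peters(2016)]{Septier} Septier, F. and Peters, G.~W. (2016). Langevin and Hamiltonian based sequential MCMC for efficient Bayesian filtering in high-dimensional spaces. \emph{IEEE J. Sel. Top. Signal Process.} 10, 312--327.
\bibitem[Tierney(1994)]{Tierney} Tierney, L. (1994). Markov chains for exploring posterior distributions. \emph{Ann. Statist.} 22, 1701--1728.
\bibitem[Volkonskii and Rozanov(1959)]{VR} Volkonskii, V.~A. and Rozanov, Yu.~A. (1959). Some limit theorems for random functions. I. \emph{Theory Probab. Appl.} 4, 178--197.
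\end{thebibliography}

\appendix

\section{Test construction}\label{app:test}

\subsection{Notation}

We fix a time $n$. The letter $c$ denotes a positive integer which may change from line to line and depends only on $n$, the model and the kernels. Let $\calF_{n-1}^N$ be generated by the particles up to time $n-1$, and put
\[
\iota_n^N(t):=\|\kappa_n^N(K_n^N)^t-\Phi_n^N\| ,
\]
which is non-increasing in $t$. Given $\calF_{n-1}^N$, the chain $(\xi_n^i)_{i\ge1}$ can be coupled with a stationary $K_n^N$-chain so that the two agree at all indices $i>T$, except with probability $\iota_n^N(T)$.

The \emph{rejection sampler} accepts each draw $Y$ with probability $G_{n-1}(Y)$ and extends the accepted draws using $M_n$. When run with $\mu$, it produces independent points with law $\Phi_n^\mu$. By Chebyshev's inequality,
\begin{equation}\label{eq:rej}
\Prob^{\eta_{n-1}}(\text{producing $L$ points takes more than $cL$ draws})\le c/L .
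\end{equation}

\subsection{Comparison with an independent sample}

The next two lemmas do not use Assumptions A1--A3.

\begin{lemma}\label{lem:transfer}
Suppose that a procedure without input has output in $[0,1]$, with mean $\psi(\mu)$ when run with $\mu$. Then, for every $L$,
\[
|\E[\psi(\eta_{n-1}^N)]-\psi(\eta_{n-1})|\le\Delta_{n-1}^N(L)+\Prob^{\eta_{n-1}}(D>L).
\]
If $\Delta_{n-1}^N(L)\to0$ for every $L$, then $\psi(\eta_{n-1}^N)\toP\psi(\eta_{n-1})$.
\end{lemma}

\begin{proof}
Let $\Psi$ be the output. We have $\E^\mu[\Psi;D\le L]=\mu^{\otimes L}(g)$ for a $[0,1]$-valued function $g$ which does not depend on $\mu$. Hence
\[
\E[\psi(\eta_{n-1}^N)]\ge\eta_{n-1}^{\otimes L}(g)-\Delta_{n-1}^N(L)\ge\psi(\eta_{n-1})-\Prob^{\eta_{n-1}}(D>L)-\Delta_{n-1}^N(L).
\]
The same bound for $1-\Psi$ gives the first claim. The product of the outputs of two successive runs has mean $\psi^2$. So under the additional hypothesis, the first two moments of $\psi(\eta_{n-1}^N)$ converge to $\psi(\eta_{n-1})$ and $\psi(\eta_{n-1})^2$.
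\end{proof}

\begin{lemma}\label{lem:step}
For all positive integers $L\le L'$, $S$ and $T$,
\begin{align*}
\Delta_n^N(L)\le{}&\Delta_{n-1}^N(cL')+\frac c{L'}+\frac{LT}N+\E[\iota_n^N(T)]\\
&+\E\Bigl[1\wedge\Bigl(L\beta_n^N(S)+\frac{L^2}N\sum_{t=0}^S\beta_n^N(t)\Bigr)\Bigr].
\end{align*}
\end{lemma}

\begin{proof}
Let $I_1,\dots,I_L$ be independent and uniform on $\{1,\dots,N\}$. Then $\E[(\eta_n^N)^{\otimes L}]$ is the law of $(\xi_n^{I_1},\dots,\xi_n^{I_L})$. Condition on $\calF_{n-1}^N$. Replacing the chain by a stationary one changes the conditional law by at most $LT/N+\iota_n^N(T)$.

Given the indices as well, apply \eqref{eq:dec} to them in increasing order. The selected states of the stationary chain are then within
\[
L\beta_n^N(S)+\sum_{i<j}\beta_n^N(|I_i-I_j|)\,\one\{|I_i-I_j|\le S\}
\]
of $(\Phi_n^N)^{\otimes L}$. Since $\Prob(|I_i-I_j|=t)\le2/N$, averaging over the indices gives the last term of the bound.

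Finally, apply Lemma~\ref{lem:transfer} and \eqref{eq:rej} to the procedure which produces $L$ points by rejection and reports whether this $L$-tuple lies in a given set. This gives $\|\E[(\Phi_n^N)^{\otimes L}]-\eta_n^{\otimes L}\|\le\Delta_{n-1}^N(cL')+c/L'$.
\end{proof}

\subsection{Trials}

We now use A1 and A2. Choose positive integers $k$ and $\bar D$ such that $(1-\eta_n(C))^k\le1/20$ and, for the kernel procedure, $\E^{\eta_{n-1}}[D^2]\le\bar D^2$ on every input.

A \emph{trial of length $t$ from $x$} uses the kernel procedure to simulate $k$ chains started at $x$, for $2t$ steps each. Every step uses unread draws and a fresh uniform variable. Let $\zeta_s$ be the indicator that at least one of the chains is in $C$ after $s$ steps. The trial \emph{fails} if it needs more than $4k\bar Dt$ draws, or if
\[
\bar\zeta:=\frac1t\sum_{s=t+1}^{2t}\zeta_s<\frac9{10}.
\]
Whether it fails is determined by $x$, the uniform variables and the first $4k\bar Dt$ draws. Let $h_t^\mu(x)$ be the probability of failure when the trial is run with $\mu$. The set of \emph{bad points} is
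\[
B_t^\mu:=\{x\in\bE_n:h_t^\mu(x)>1/10\}.
\]

\begin{lemma}\label{lem:trial}
Put $\theta:=\varepsilon/(2k)$. For all $t\ge1$ and $x\in\bE_n$,
\begin{equation}\label{eq:ideal}
h_t(x)\le k\|K_n^t(x,\cdot)-\eta_n\|+\frac ct\Bigl(1+\sum_{s=1}^t\beta_n(s)\Bigr).
\end{equation}
Moreover, for all $\mu\in\calU$, $\lambda\in\calP(\bE_n)$ and $s\ge0$,
\begin{align}
\|\lambda(K_n^\mu)^{2t+m}-\Phi_n^\mu\|&\le(1-\theta)\|\lambda-\Phi_n^\mu\|+\lambda(B_t^\mu)+\Phi_n^\mu(B_t^\mu),\label{eq:con1}\\
\beta_n^\mu(s+2t+m)&\le(1-\theta)\beta_n^\mu(s)+2\Phi_n^\mu(B_t^\mu).\label{eq:con2}
\end{align}
\end{lemma}

\begin{proof}
Run the trial with $\eta_{n-1}$. The number of draws is a sum of $2kt$ terms, each with conditional mean at most $\bar D$ and conditional variance at most $\bar D^2$. By Chebyshev's inequality for the compensated sum, it exceeds $4k\bar Dt$ with probability at most $1/(2kt)$.

From step $t$ onwards, the law of the $k$ chains is within $k\|K_n^t(x,\cdot)-\eta_n\|$ of that of $k$ independent stationary chains. For the latter, $\E[\zeta_s]\ge19/20$, and their product has mixing coefficients at most $k\beta_n(s)$. By \eqref{eq:cov}, $\var[\bar\zeta]\le t^{-1}(1+2k\sum_{s=1}^t\beta_n(s))$. Chebyshev's inequality now gives \eqref{eq:ideal}.

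Next, let $\mu\in\calU$, $P:=K_n^\mu$ and $x,x'\notin B_t^\mu$. Let $e_s$ and $e_s'$ be the values of $\E^\mu[\zeta_s]$ for trials from $x$ and $x'$. Each has average at least $0.81$ over $t<s\le2t$. So $e_s+e_s'\ge1.62$ for some such $s$, and then $e_s,e_s'\ge1/2$. By a union bound, $P^s(x,C)$ and $P^s(x',C)$ are both at least $1/(2k)$. By A2, both $P^{s+m}(x,\cdot)$ and $P^{s+m}(x',\cdot)$ dominate $\theta\nu^\mu$. Since Markov kernels do not increase total variation, it follows that, for arbitrary $x$ and $x'$,
\[
\|P^{2t+m}(x,\cdot)-P^{2t+m}(x',\cdot)\|\le1-\theta+\one_{B_t^\mu}(x)+\one_{B_t^\mu}(x').
\]
Let $\lambda-\Phi_n^\mu=\lambda^+-\lambda^-$ be the Jordan decomposition. Both parts have mass $z:=\|\lambda-\Phi_n^\mu\|$, which we may assume positive, and $\lambda^+\le\lambda$, $\lambda^-\le\Phi_n^\mu$. Integrating the last display against $z^{-1}\lambda^+\otimes\lambda^-$ gives \eqref{eq:con1}. Taking $\lambda=P^s(x,\cdot)$ and integrating over $x\sim\Phi_n^\mu$ gives \eqref{eq:con2}.
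\end{proof}

\subsection{The test}

The following lemma bounds the mass of the bad points on many scales at once. The key point is that all trials share the same draws, so that about $t$ starting points can be tested for $t$ steps with only $O(t)$ draws. Put
\[
v_j:=2^j\,\Phi_n^N(B_{2^j}^N),\qquad a_j:=2^j\,\eta_n\bigl([h_{2^j}]^2\bigr).
\]

\begin{lemma}\label{lem:test}
For all integers $0\le j_0\le j_1$,
\[
\E\Bigl[1\wedge\sum_{j=j_0}^{j_1}v_j\Bigr]\le200\Bigl(\sum_{j\ge j_0}a_j+\Delta_{n-1}^N(c2^{j_1})+c2^{-j_1}\Bigr).
\]
\end{lemma}

\begin{proof}
Consider the following procedure.
\begin{enumerate}
\item For each $j_0\le j\le j_1$, produce $2^j$ points ``of level $j$'' with the rejection sampler.
\item Read and store two further lists, each of $4k\bar D2^{j_1}$ draws.
\item From each point of level $j$, run two trials of length $2^j$, one reading the first list from its beginning and the other reading the second list from its beginning. Every trial has its own uniform variables.
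\item Output $1$ if both trials fail for at least one point, and $0$ otherwise.
\end{enumerate}
Let $\psi(\mu)$ be the mean output. Under $\Prob^\mu$, the points and the two lists are independent. Given the points, both trials from a point $x$ of level $j$ therefore fail with probability $h_{2^j}^\mu(x)^2$. A union bound gives $\psi(\eta_{n-1})\le\sum_{j\ge j_0}a_j$.

For general $\mu$, put $V:=\sum_{j=j_0}^{j_1}2^j\Phi_n^\mu(B_{2^j}^\mu)$. The points are independent, so with probability at least $1-e^{-V}\ge(1\wedge V)/2$ one of them is bad for its level. Given such a configuration of points, both trials from the first bad point fail with probability at least $1/100$. Hence $\psi(\mu)\ge(1\wedge V)/200$.

Fewer than $2^{j_1+1}$ points are produced, so \eqref{eq:rej} gives $\Prob^{\eta_{n-1}}(D>c2^{j_1})\le c2^{-j_1}$. The claim follows from Lemma~\ref{lem:transfer}.
\end{proof}

\section{Convergence proofs}\label{app:proofs}

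\subsection{Propagation of chaos}

Both parts of Proposition~\ref{prop:chaos} are proved by induction on $n$, starting from $\Delta_0^N\equiv0$.

\begin{proof}[Proof of Proposition~\ref{prop:chaos}, Part 1]
Suppose that $\Delta_{n-1}^N(L)\to0$ for every $L$. By Lemma~\ref{lem:transfer}, $\Prob(\eta_{n-1}^N\in\calU)\to1$. We claim that
\begin{equation}\label{eq:qual}
\lim_{s\to\infty}\limsup_{N\to\infty}\E[\beta_n^N(s)]=0,\qquad
\lim_{s\to\infty}\limsup_{N\to\infty}\E[\iota_n^N(s)]=0 .
\end{equation}
We have $\one_{B_t^\mu}\le10h_t^\mu$, and both $\Phi_n^\mu(h_t^\mu)$ and $\kappa_n^\mu(K_n^\mu)^s(h_t^\mu)$ are mean outputs of procedures. Put $e(s):=\limsup_N\E[\iota_n^N(s)]$. Then \eqref{eq:con1} and Lemma~\ref{lem:transfer} give
\[
e(s+2t+m)\le(1-\theta)e(s)+10\kappa_nK_n^s(h_t)+10\eta_n(h_t).
\]
The sequence $e(s)$ is non-increasing, so A3 yields $\lim_se(s)\le20\eta_n(h_t)/\theta$. By \eqref{eq:ideal} and A3, $\eta_n(h_t)\to0$ as $t\to\infty$. This proves the second limit in \eqref{eq:qual}. The first follows in the same way from \eqref{eq:con2}.

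In Lemma~\ref{lem:step}, fix $L$, let $N\to\infty$ and then let $L',S,T\to\infty$. This gives $\Delta_n^N(L)\to0$. Lemma~\ref{lem:transfer} at time $n+1$ then gives $\eta_n^N(f)\toP\eta_n(f)$, and $\gamma_n^N(f)$ is a finite product of such terms.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chaos}, Part 2]
Suppose that \eqref{eq:chaos} holds at time $n-1$ and that $\sum_t\beta_n(t)<\infty$. Squaring \eqref{eq:ideal} and integrating gives $a_j\le c(2^j\beta_n(2^j)+2^{-j})$. Since $\beta_n$ is non-increasing, $\sum_ja_j<\infty$.

\emph{A recursion over scales.} Choose $J$ with $(1-\theta)^J\le1/4$ and put $\ell:=J(m+2)$. Applying \eqref{eq:con2} $J$ times, starting from $s=\ell t$, gives
\[
\beta_n^\mu(2\ell t)\le\tfrac14\beta_n^\mu(\ell t)+\tfrac2\theta\Phi_n^\mu(B_t^\mu),\qquad\mu\in\calU .
\]
Put $u_j:=2^j\beta_n^N(\ell2^j)$. On the event $\{\eta_{n-1}^N\in\calU\}$, whose probability tends to one, we obtain
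\begin{equation}\label{eq:rec}
u_{j+1}\le\tfrac12u_j+\tfrac4\theta v_j,\qquad\text{and hence}\qquad
\sum_{j=j_0}^{j_1}u_j\le2u_{j_0}+\frac8\theta\sum_{j=j_0}^{j_1}v_j .
\end{equation}
For fixed $j$, Lemma~\ref{lem:transfer} gives $v_j\le100\cdot2^j\Phi_n^N([h_{2^j}^N]^2)\toP100a_j$. Define $\bar u_0:=1$ and $\bar u_{j+1}:=\bar u_j/2+400a_j/\theta$. Then
\begin{equation}\label{eq:fixed}
\sum_j\bar u_j<\infty,\qquad(u_j-\bar u_j)_+\toP0\quad\text{for every fixed }j .
\end{equation}

\emph{Proof of \eqref{eq:mix}.} Fix $j_0$ and $\delta\in(0,1)$, and let $j_1$ be the largest integer with $2^{j_1}\le\delta\sqrt N$. For large $N$, monotonicity of $\beta_n^N$ gives
\[
\sum_{\ell2^{j_0}\le t\le\sqrt N}\beta_n^N(t)\le\ell\sum_{j=j_0}^{j_1-1}u_j+\sqrt N\beta_n^N(\ell2^{j_1})\le\Bigl(\ell+\frac2\delta\Bigr)\sum_{j=j_0}^{j_1}u_j .
\]
The map $z\mapsto1\wedge z$ is subadditive, and $1\wedge bz\le b(1\wedge z)$ for $b\ge1$. So \eqref{eq:rec}, \eqref{eq:fixed}, Lemma~\ref{lem:test} and the induction hypothesis give
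\[
\limsup_{N\to\infty}\E\Bigl[1\wedge\sum_{\ell2^{j_0}\le t\le\sqrt N}\beta_n^N(t)\Bigr]\le\frac c\delta\Bigl(\bar u_{j_0}+\sum_{j\ge j_0}a_j+\delta^2\Bigr).
\]
Letting $j_0\to\infty$ and then $\delta\to0$ proves \eqref{eq:mix}.

\emph{Proof of \eqref{eq:chaos}.} Keeping only the terms with $\delta\sqrt N/2\le t\le\delta\sqrt N$ in \eqref{eq:mix} shows that
\begin{equation}\label{eq:small}
\sqrt N\beta_n^N(\lfloor\delta\sqrt N\rfloor)\toP0\qquad\text{for every }\delta\in(0,1].
\end{equation}
Put $\bar\beta:=\ell(1+\sum_j\bar u_j)+2$. We have $\sum_{0\le t<\ell2^{j_0}}\beta_n^N(t)\le\ell(1+\sum_{j<j_0}u_j)$. By \eqref{eq:fixed}, for every $j_0$ this is at most $\bar\beta-1$ with probability tending to one. Letting $j_0\to\infty$ and using \eqref{eq:mix}, we obtain
\begin{equation}\label{eq:total}
\Prob\Bigl(\sum_{0\le t\le\sqrt N}\beta_n^N(t)>\bar\beta\Bigr)\to0 .
\end{equation}
For any $\delta>0$, apply Lemma~\ref{lem:step} with $L=L'=\lceil\delta\sqrt N\rceil$ and $S=\lfloor\sqrt N\rfloor$. Let $N\to\infty$ and then $T\to\infty$. By \eqref{eq:qual}, \eqref{eq:small} and \eqref{eq:total},
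\[
\limsup_{N\to\infty}\Delta_n^N(L)\le c_{n-1}(2c\delta)^2+\bar\beta\delta^2 .\qedhere
\]
\end{proof}

\subsection{Sufficiency}

Define the local errors $V_n^N:=\sqrt N[\eta_n^N-\Phi_n^N]$. We treat them by the blocking method, as in \citet{Ibragimov}.

\begin{lemma}\label{lem:local}
Let A1--A3 hold and let $K_1,\dots,K_n$ be ergodic of degree two. Then, for every $f\in\calB(\bE_n)$,
\[
\E\bigl[\exp(\mathrm iV_n^N(f))\,\big|\,\calF_{n-1}^N\bigr]\toP\exp(-\sigma_n^2(f)/2).
\]
\end{lemma}

\begin{proof}
For $0\le g\le1$, both $\Phi_n^\mu(g)$ and $\Phi_n^\mu(g\,(K_n^\mu)^tg)$ are mean outputs of procedures. After an affine change of $f$, Lemma~\ref{lem:transfer} therefore gives, for every $t\ge0$,
\begin{equation}\label{eq:lag}
\rho^N(t):=\cov_{\Phi_n^N}[f,(K_n^N)^tf]\toP\cov_{\eta_n}[f,K_n^tf].
\end{equation}
By \eqref{eq:small} and a diagonal argument, there is a deterministic sequence $\delta_N\to0$ such that $q:=\lfloor\delta_N^2\sqrt N\rfloor\to\infty$ and $\delta_N^{-1}\sqrt N\beta_n^N(q)\toP0$. Put $b:=\lceil\delta_N\sqrt N\rceil$ and $r:=\lfloor(N-q)/(b+q)\rfloor$. Then
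\[
q=o(b),\qquad b=o(\sqrt N),\qquad rb\sim N,\qquad r\beta_n^N(q)\toP0 .
\]
Split $\{1,\dots,N\}$ into the first $q$ indices, then $r$ pairs of a long block of length $b$ and a short block of length $q$, and a remainder. The first and last pieces contribute $O(b/\sqrt N)=o(1)$ to $V_n^N(f)$.

We now work conditionally on $\calF_{n-1}^N$. On the blocks, the chain may be replaced by a stationary one at a cost of $\iota_n^N(q)$ in total variation, and $\iota_n^N(q)\toP0$ by \eqref{eq:qual}. By \eqref{eq:dec}, the long blocks are within $r\beta_n^N(q)$ of being mutually independent, and so are the short blocks. For $l\in\{b,q\}$, the sum of $f-\Phi_n^N(f)$ over a block of length $l$ has mean zero. Its variance, divided by $l$, is
\[
\sum_{|t|<l}(1-|t|/l)\,\rho^N(|t|)\toP\sigma_n^2(f),
\]
by \eqref{eq:lag}, \eqref{eq:cov} and \eqref{eq:mix}.

Every subsequence has a further subsequence along which these finitely many limits hold almost surely. Along it, the short blocks are negligible because $rq=o(N)$. The long block sums are bounded by $b\osc(f)=o(\sqrt N)$, so Lindeberg's theorem applies to their independent copies. Thus the conditional law of $V_n^N(f)$ converges to $\mathrm N(0,\sigma_n^2(f))$ almost surely along that subsequence, which proves the lemma.
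\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clt}, (a)$\Rightarrow$(b)$\Rightarrow$(c)]
It suffices to prove (b) at time $n$. The series converge absolutely by \eqref{eq:cov}. Condition successively on $\calF_{n-1}^N,\calF_{n-2}^N,\dots$ and apply Lemma~\ref{lem:local}. This shows that, for bounded $f_1,\dots,f_n$, the vector $(V_p^N(f_p))_{p\le n}$ converges in distribution to independent centred Gaussian variables with variances $\sigma_p^2(f_p)$.

Since $\gamma_{p-1}^NQ_p=\gamma_p^N(\one)\Phi_p^N$ for $p>1$, we have the usual telescoping sum \citep{DM}
\[
\frac{\sqrt N}{\gamma_n(\one)}[\gamma_n^N-\gamma_n](f)=\sum_{p=1}^n\frac{\gamma_p^N(\one)}{\gamma_p(\one)}V_p^N(\bar Q_{p,n}f).
\]
The ratios tend to one in probability, which gives the first limit in (b). The second follows from
\[
[\eta_n^N-\eta_n](f)=[\gamma_n^N-\gamma_n](f-\eta_n(f))/\gamma_n^N(\one).
\]
Clearly (b) implies (c).
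\end{proof}

\begin{remark}\label{rem:fdj}
Assumptions A1--A3 at time $n$ were used only to obtain \eqref{eq:mix}, \eqref{eq:qual}, \eqref{eq:total} and \eqref{eq:lag}. Under the assumptions of \citet{FDJ} at that time, $\beta_n^N(t)$ and $\iota_n^N(t)$ are bounded by a deterministic geometric sequence, which gives the first three. Moreover, \eqref{eq:lip} and dominated convergence give
\[
\sup_x|[(K_n^N)^t-K_n^t](f)(x)|\le\sum_{s<t}\sup_x|[K_n^N-K_n](K_n^sf)(x)|\toP0,
\]
and hence \eqref{eq:lag}. So either set of assumptions may be used at each time step.
\end{remark}

\subsection{Necessity}

For a stationary Markov chain and $t\ge1$, let $\varrho_t(A)$ be the probability that $t$ consecutive states all lie outside $A$.

\begin{lemma}\label{lem:hit}
Let $P$ have invariant distribution $\pi$ and $\beta(t)\to0$, and let $\pi(C)>0$. If $\sum_t\varrho_t(A)<\infty$ for every $A\subseteq C$ with $\pi(A)>0$, then $P$ is ergodic of degree two.
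\end{lemma}

\begin{proof}
The function $g(x):=\lim_t\|P^t(x,\cdot)-\pi\|$ satisfies $\pi(g)=0$ and $g\le Pg$. If $g(x)=0$, then $Pg(x)\le P^tg(x)\to0$. So $\{g=0\}$ is absorbing and has full measure, and on it $P$ is aperiodic and positive Harris recurrent.

Write $\tau_B$ for the first positive hitting time of $B$. A set $A$ is \emph{regular} if $\sup_{x\in A}\E_x[\tau_B]<\infty$ whenever $\pi(B)>0$. By \citet[Theorem~11.1.4]{MT}, countably many regular sets cover a set of full measure. So $C$ has a regular subset $A$ with $\pi(A)>0$. Since $\E_\pi[\tau_A]=1+\sum_t\varrho_t(A)<\infty$, we get $\E_\pi[\tau_B]<\infty$ whenever $\pi(B)>0$. That is, $\pi$ is a regular initial distribution. For such a distribution, \citet[Theorem~13.4.4]{MT} gives
\[
\sum_t\iint\pi(\diff x)\pi(\diff x')\|P^t(x,\cdot)-P^t(x',\cdot)\|<\infty ,
\]
and this sum dominates $\sum_t\beta(t)$.
\end{proof}

For a single chain, necessary conditions for the CLT are obtained by regeneration in \citet{Chen} and \citet{BLL}. Here the kernel changes with $N$, so we combine regeneration with the concentration inequality of \citet{Esseen}. It states that, for independent and identically distributed real $Z_j$, all $\lambda>0$ and an absolute constant $c_*$,
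\begin{equation}\label{eq:esseen}
\sup_z\Prob(z\le Z_1+\dots+Z_k\le z+\lambda)\le\frac{c_*\lambda}{\sqrt{k\,\E[(Z_1-Z_2)^2\wedge\lambda^2]}} .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:clt}, (c)$\Rightarrow$(a)]
We show that tightness at any time $n$ forces $K_n$ to be ergodic of degree two. Let $C$ be as in A2, take $A\subseteq C$ with $\eta_n(A)>0$, and let $\varrho_t:=\varrho_t(A)$ refer to $K_n$. By Lemma~\ref{lem:hit}, it suffices to show that $\sum_t\varrho_t<\infty$. We write $\xi^i:=\xi_n^i$ and continue this chain indefinitely. Below, $b_1,b_2,b_3$ are constants that do not depend on $N$.

\emph{Freezing the previous particles.} For rational $\alpha\in(0,1]$ and $t\ge1$,
\begin{equation}\label{eq:freq}
W_N(\alpha,t):=\frac1N\,\#\{i\le\alpha N:\xi^i,\dots,\xi^{i+t-1}\notin A\}\toP\alpha\varrho_t .
\end{equation}
Indeed, by \eqref{eq:qual} we may take the chain to be conditionally stationary. The conditional mean of each indicator then tends to $\varrho_t$ in probability by Lemma~\ref{lem:transfer}. Indicators at distance at least $s+t$ have conditional covariance at most $\beta_n^N(s)$, so the conditional variance of $W_N(\alpha,t)$ vanishes by \eqref{eq:qual}.

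By tightness, there is $b_1$ such that the event
\begin{equation}\label{eq:tight}
\Bigl|\sum_{i\le N}\one_A(\xi^i)-N\eta_n(A)\Bigr|\le b_1\sqrt N
\end{equation}
has probability at least $0.99$ for all $N$. So with probability at least $1/2$, its conditional probability given $\eta_{n-1}^N$ is at least $0.98$. There are only countably many limits in \eqref{eq:freq}, and $\Prob(\eta_{n-1}^N\in\calU)\to1$. For large $N$ we can therefore select deterministic $\mu_N\in\calU$ such that the chain with initial distribution $\kappa_n^{\mu_N}$ and kernel $P:=K_n^{\mu_N}$ satisfies \eqref{eq:freq}, and satisfies \eqref{eq:tight} with probability at least $0.98$. From now on, $(\xi^i)$ denotes this chain and $\nu:=\nu^{\mu_N}$.

\emph{Renewals.} We use splitting \citep{Nummelin} in the retrospective form of \citet{MTY}. Let $r(x,\cdot)\in[0,1]$ be a jointly measurable density of $\one_A(x)\varepsilon\nu$ with respect to $P^m(x,\cdot)$. Let $\omega_i$ be fair coin flips and $U_i$ uniform variables, all independent of each other and of the chain. Call $i$ a \emph{renewal} if
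\[
\omega_i=1,\qquad\omega_{i+1}=\dots=\omega_{i+m-1}=0,\qquad U_i<r(\xi^i,\xi^{i+m}).
\]
Renewals are at least $m$ apart. Given $(\xi^{1:i},\omega_{1:i-1},U_{1:i-1})$, the index $i$ is a renewal with probability $\vartheta\one_A(\xi^i)$, where $\vartheta:=\varepsilon2^{-m}$. If it is one, the earlier renewals are determined by these variables, and $\xi^{i+m}$ has conditional law $\nu$. Hence the renewals can be written as $s_j=s_0+\tau_1+\dots+\tau_j$, where the $\tau_j\in\mathbb N\cup\{\infty\}$ are independent, identically distributed and independent of $s_0$.

The variables $\one\{i\text{ is a renewal}\}-\vartheta\one_A(\xi^i)$ are centred, bounded by one and uncorrelated at lags of $m$ or more. So a sum of at most $N$ of them has variance at most $2mN$. Together with \eqref{eq:freq} for $t=1$, this gives $s_0/N\toP0$. Together with \eqref{eq:tight}, it gives integers $k_-<k_+$, both equal to $\vartheta\eta_n(A)N+O(\sqrt N)$, such that
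\begin{equation}\label{eq:ren}
\Prob(s_{k_-}\le N<s_{k_+})\ge0.9 .
\end{equation}

\emph{A truncated second moment.} Put $Z_j:=\tau_j\wedge N$. By \eqref{eq:ren}, $\E[e^{-\tau_1/N}]^{k_-}\ge0.9/e$. Hence
\[
\E[Z_1]\le2N\,\E[1-e^{-\tau_1/N}]\le4N/k_-=O(1).
\]
By Markov's inequality, there is $b_2$ such that $\sum_{k_-<j\le k_+}Z_j\le\lambda:=b_2\sqrt N$ with probability at least $0.9$. For large $N$ we have $\lambda<N$, and so $\Prob(N-\lambda<s_{k_-}\le N)\ge0.8$. On this last event, $s_{k_-}=s_0+Z_1+\dots+Z_{k_-}$. Since $s_0$ is independent of the $Z_j$, \eqref{eq:esseen} gives
\[
\E[(Z_1-Z_2)^2\wedge\lambda^2]=O(\lambda^2/k_-)=O(1).
\]
Now $\tau_1^2\wedge\lambda^2\le2[(Z_1-Z_2)^2\wedge\lambda^2]+2Z_2^2$. Integrate this over the event $\{Z_2\le2\E[Z_1]\}$, which is independent of $\tau_1$ and has probability at least $1/2$. We obtain $\E[\tau_1^2\wedge\lambda^2]\le b_3$.

\emph{Counting.} Choose a rational $\alpha\in(0,1/2]$ so small that $k_0:=\lceil2\alpha N\rceil$ satisfies $k_0b_3\le\lambda^2/2$ for large $N$. By Markov's inequality applied to $\sum_{j\le k_0}(\tau_j^2\wedge\lambda^2)$, the event
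\[
\sum_{j\le k_0}\tau_j^2<\lambda^2,\qquad s_0\le\alpha N
\]
has probability at least $1/2-o(1)$. On this event, consider the pairs $(i,t)$ with $\alpha N<i\le2\alpha N$ and $\xi^i,\dots,\xi^{i+t-1}\notin A$. Renewals occur only in $A$, and $s_{k_0}>2\alpha N$. So each such run of indices lies strictly between $s_{j-1}$ and $s_j$ for some $j\le k_0$. There are thus at most $\sum_{j\le k_0}\tau_j^2$ such pairs, and for every $T$,
\[
\sum_{t\le T}\bigl[W_N(2\alpha,t)-W_N(\alpha,t)\bigr]\le b_2^2 .
\]
By \eqref{eq:freq}, $\alpha\sum_{t\le T}\varrho_t\le b_2^2$. Since $T$ is arbitrary, the proof is complete.
\end{proof}

\subsection{Metropolis--Hastings kernels}\label{app:ex}

For a kernel $P$ with invariant distribution $\pi$, let
\[
\calE(f):=\pi(f\,(f-Pf))=\frac12\iint\pi(\diff x)P(x,\diff x')[f(x)-f(x')]^2 .
\]

\begin{lemma}\label{lem:poincare}
Suppose that $\beta(t)\to0$ and that, for some constant $b$ and all bounded $f$,
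\begin{equation}\label{eq:poincare}
\inf_{z\in\mathbb R}\pi(|f-z|)\le b\,\calE(f)^{1/2}.
\end{equation}
Then $P$ is ergodic of degree two.
\end{lemma}

\begin{proof}
Let $\pi(A)>0$ and let $\tau$ be the first time $t\ge0$ at which the chain is in $A$. For $s\in(0,1)$, put $f(x):=\E_x[\sum_{0\le t<\tau}s^t]$. Then $f=0$ on $A$ and $f=1+sPf$ off $A$, so $\calE(f)\le\pi(f\,(f-sPf))=\pi(f)$. Since $|z|\pi(A)\le\pi(|f-z|)$ for every $z$, \eqref{eq:poincare} gives $\pi(f)\le b(1+1/\pi(A))\pi(f)^{1/2}$. Letting $s\uparrow1$ shows that $\sum_t\varrho_t(A)=\E_\pi[\tau]<\infty$, and Lemma~\ref{lem:hit} applies.
\end{proof}

In both examples, A1 was verified in Subsection~\ref{sec:ass}. In both, each $K_n(v,\cdot)$ dominates a measure equivalent to $\eta_n$. So $K_n$ is $\eta_n$-irreducible and aperiodic, and $\|K_n^t(v,\cdot)-\eta_n\|\to0$ for $\eta_n$-almost every $v$ \citep[Theorem~1]{Tierney}. From any starting point, the chain almost surely accepts a move into $\{w_n>0\}$, and the first state reached in this way has a law that is absolutely continuous with respect to $\eta_n$. So the convergence holds for every $v$, and A3 follows. We write $w:=w_n$ below.

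\begin{proof}[Proof of Proposition~\ref{prop:imh}]
Choose $b$ such that $C:=\{w\le b\}$ has $\eta_n(C)>0$. For $v\in C$,
\[
K_n^\mu(v,\diff v')\ge(1\wedge w(v')/b)\,\Pi_n^\mu(\diff v').
\]
The right-hand side has mass at least $\mu(g)$, where $g(a):=F_{n-1}(a)\int R_n(a,\diff x)(1\wedge w(a,x)/b)$. Since $\eta_{n-1}(g)>0$, A2 holds.

Rescale $w$ so that $\eta_n=w\Pi_n$, and write $w':=w(v')$ and $f':=f(v')$. Then $2\calE(f)=\iint(w\wedge w')(f-f')^2\,\diff\Pi_n\diff\Pi_n$. Since $(ww')^2/(w\wedge w')\le ww'(w+w')$ wherever $ww'>0$, the Cauchy--Schwarz inequality gives
\[
\eta_n(|f-\eta_n(f)|)\le\iint ww'|f-f'|\,\diff\Pi_n\diff\Pi_n\le2\,\Pi_n(w^2)^{1/2}\calE(f)^{1/2}.
\]
By Lemma~\ref{lem:poincare}, the condition $\Pi_n(w^2)<\infty$ is sufficient.

Conversely, the acceptance probability at $v$ is at most $1/w(v)$. If $w(v)\ge2t$, the chain therefore stays at $v$ for $t$ steps with probability at least $1/2$. Once $\eta_n(w\ge2t)\le1/4$, this gives $\beta_n(t)\ge\eta_n(w\ge2t)/4$. So $\sum_t\beta_n(t)<\infty$ implies $\Pi_n(w^2)=\eta_n(w)<\infty$.
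\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
\emph{Part 1.} Let $q$ be the density of $\mathrm N(0,d^{-1}I)$. Put $A:=\{a:|u(a)|\le1\}$ and $I_j:=j+[0,1)^d$ for $j\in\mathbb Z^d$. For $v=(a,x)$ and $v'=(a',x')$ in $C:=A\times I_0$, the product $q(x'-x)(1\wedge w(v')/w(v))$ is bounded away from zero. Also, $\mu^F(A)\ge\mu(F_{n-1}\one_A)$ is bounded away from zero on a neighbourhood of $\eta_{n-1}$. This gives A2 with $m=1$.

We verify \eqref{eq:poincare} by a path argument in the style of \citet{DS}. Let $\Lambda$ be the product of $\pi_{n-1}$ and Lebesgue measure. Then $\eta_n\propto w\Lambda$, and $\calE(f)$ is a constant multiple of
\[
\iint q(x'-x)\,[w(v)\wedge w(v')]\,[f(v)-f(v')]^2\,\Lambda(\diff v)\Lambda(\diff v').
\]
Define
\[
\underline w_j:=\inf\{w(v):v\in A\times I_i,\ |i|\le|j|\},\qquad z_{j,k}:=\int_{\bE_{n-1}\times I_j}w^k\,\diff\Lambda .
\]
Under $\pi_{n-1}$, $u$ is Gaussian with some mean $\bar u$ and covariance $\varsigma^2I$. Here $\varsigma^2\le1/4$, because the filter variance is at most the variance of the observation noise. We have
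\[
\int\pi_{n-1}(\diff a)\,e^{-k|x-u(a)|^2/2}=(1+k\varsigma^2)^{-d/2}\exp\Bigl(-\frac{k|x-\bar u|^2}{2(1+k\varsigma^2)}\Bigr).
\]
So, up to factors $e^{c(1+|j|)}$,
\begin{equation}\label{eq:exps}
z_{j,1}\le e^{-(2/5+\chi/2)|j|^2},\qquad z_{j,2}\le e^{-(2/3+\chi)|j|^2},\qquad1/\underline w_j\le e^{(1+\chi)|j|^2/2}.
\end{equation}

Let $f_j$ be the $\Lambda$-average of $f$ over $A\times I_j$. Note that $q(x'-x)\ge1/c$ when $x$ and $x'$ lie in the same cube or in adjacent cubes. By Jensen's inequality, $(f_i-f_{i'})^2\le c\,\calE(f)/\underline w_j$ for adjacent $i,i'$ with $|i|,|i'|\le|j|$. We can join $j$ to $0$ by at most $d|j|$ such steps, and so
\[
|f_j-f_0|\le c\,|j|\,\underline w_j^{-1/2}\calE(f)^{1/2}.
\]
For $v\in\bE_{n-1}\times I_j$ and $v'\in A\times I_j$, we have $w(v)^2/[w(v)\wedge w(v')]\le w(v)+w(v)^2/\underline w_j$. The Cauchy--Schwarz inequality over such pairs gives
\[
\int_{\bE_{n-1}\times I_j}w\,|f-f_j|\,\diff\Lambda\le c\,(z_{j,1}+z_{j,2}/\underline w_j)^{1/2}\calE(f)^{1/2}.
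\]
Therefore
\[
\eta_n(|f-f_0|)\le c\,\calE(f)^{1/2}\sum_{j\in\mathbb Z^d}\Bigl[(z_{j,1}+z_{j,2}/\underline w_j)^{1/2}+|j|\,z_{j,1}\underline w_j^{-1/2}\Bigr].
\]
By \eqref{eq:exps}, $z_{j,2}/\underline w_j\le e^{-|j|^2/6+c(1+|j|)}$ and $z_{j,1}\underline w_j^{-1/2}\le e^{-3|j|^2/20+c(1+|j|)}$. The series converges, and Lemma~\ref{lem:poincare} applies.

\emph{Part 2.} Let $|x-u(a)|\le1$ and $|x|\to\infty$. For fixed $a'$ and fixed increment $x'-x$, we have $w(v')/w(v)\le e^{-|x|^2/2+O(|x|)}$, uniformly in $a$. By dominated convergence, the acceptance probability tends to zero. For $n\ge2$ we have $\varsigma>0$, so each of the sets $\{|x-u(a)|\le1,\ |x|>R\}$ has positive measure under $\eta_n$. The rejection probability thus has essential supremum one, which excludes geometric ergodicity \citep[Theorem~5.1]{RT}.

\emph{Part 3.} At time $2$, let $v=(a,x)$ with $|x-a/2|\le1$. For any $\mu$, the acceptance probability of $K_2^\mu$ at $v$ is at most
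\[
\frac c{\mu(G_1)}\sup_{a'}G_1(a')\,e^{-|x-a'/2|^2/4}\le\frac c{\mu(G_1)}\,e^{-|x|^2/16},
\]
as one sees by considering $|a'|\le|x|$ and $|a'|>|x|$ separately. Put
\[
H_N:=\{(a,x):|x-a/2|\le1,\ |x|^2\ge32\log N\},\qquad\Omega_N:=\{\eta_1^N(G_1)\ge\eta_1(G_1)/2\}.
\]
Since $\gamma_2$ is a multiple of a non-degenerate Gaussian measure, there is $b$ with $\gamma_2(H_N)\ge N^{-b}$ for large $N$.

Let $r>2b$. If the supremum in the statement is infinite for $n=1$ and $f=G_1$, we are done. Otherwise, $\Prob(\Omega_N^{\mathrm c})=O(N^{-r/2})=o(N^{-b})$. We have $\Phi_2^\mu(H_N)\ge\mu Q_2(H_N)$, and $\E[\eta_1^N]=\eta_1$ by stationarity. So for large $N$,
\[
\Prob(\{\xi_2^1\in H_N\}\cap\Omega_N)\ge\gamma_2(H_N)-\Prob(\Omega_N^{\mathrm c})\ge N^{-b}/2 .
\]
On this event, the acceptance probability at $\xi_2^1$ is at most $cN^{-2}$. With probability at least $N^{-b}/4$, the chain at time $2$ therefore starts in $H_N$ and never moves. For $f(a,x):=\one\{|x|>1\}$ we then have $\eta_2^N(f)=1>\eta_2(f)$. Hence
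\[
\sqrt N\,\E\bigl[|[\eta_2^N-\eta_2](f)|^r\bigr]^{1/r}\ge N^{1/2-b/r}/c\to\infty .\qedhere
\]
\end{proof}

\end{document}
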